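\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\SD}{\mathit{SDdim}}

\title{The Dimension of Self-Directed Learning:\\ A Proof by Maximal Labellings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-directed learner decides for itself which point to predict next.
Devulapalli and Hanneke proved that its optimal mistake-bound equals $\SD$, the value of a two-player ``labelling game''.

We give a short proof of this theorem for every concept class and every label space.
It consists of one strategy for each player.
One player labels as many points as it can without making the learning problem easier.
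The other runs an optimal learner and contradicts it once per round.
The argument needs no special learning algorithm, no operations on trees, and no structural lemma about $\SD$.
The optimality of Devulapalli and Hanneke's algorithm, on which their proof rests, follows as a corollary.
\end{abstract}

\section{Introduction}

Suppose that a deck of flash cards is spread on a table with the answers face down.
You pick a card, guess its answer, and turn it over, until no card is left.
Before you begin, an opponent turns over as many cards as she can without improving the score that you are able to guarantee.
What can be said about the cards she leaves?
Is any of them safe to guess?

None is.
One more free answer would improve your guarantee, and a correct guess is a free answer.
In the worst case, therefore, your next guess is wrong, whichever card you pick.
This observation is the heart of our proof.

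The card game is an instance of \textit{self-directed learning} \citep{gs94}, the variant of the mistake-bound model of \citet{lit88} in which the learner orders the instances adaptively.
\citet{bek95,bkm97} compared it with other online and offline models.
\citet{dh24} then introduced the labelling game and its value $\SD(H)$, and showed that this value is exactly the optimal mistake-bound $M_{sd}(H)$ of a concept class $H$, whether binary or multi-class.

In this paper, we give a simpler proof of their result.
Section~\ref{sec:setup} fixes the learning model and discusses earlier arguments, and Section~\ref{sec:game} recalls the game.
Section~\ref{sec:main} contains the whole proof of the following theorem.

\begin{theorem}[\citealp{dh24}]\label{thm:main}
For every concept class $H$, $\SD(H)=M_{sd}(H)$.
\end{theorem}

\noindent Section~\ref{sec:example} illustrates the proof on a small class.
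Our contributions are as follows:
\begin{itemize}
  \item We prove $\SD\ge M_{sd}$ by passing to a maximal partial labelling that preserves the mistake-bound. This replaces the design and analysis of a learning algorithm.
  \item We prove $\SD\le M_{sd}$ by one simulation, with no induction.
  \item The same two strategies give the equality on each finite set of points, for both the game and the tree definition of $\SD$. From this we deduce that the algorithm SD-SOA is optimal.
\end{itemize}

\section{Formal Setup}\label{sec:setup}

\subsection{Basic Definitions}

Let $\mathcal X$ be an instance space, let $\mathcal Y$ be a possibly infinite label space with $|\mathcal Y|\ge2$, and let $H$ be a class of functions from $\mathcal X$ to $\mathcal Y$.
Throughout, $S\subseteq\mathcal X$ is finite.

\subsubsection{Self-Directed Setting}

A \textit{learner} $L$ is a deterministic rule that knows $H$ and $S$ but not the target $h\in H$.
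At each step it queries a new point $x\in S$, predicts a label, and is told $h(x)$.
It stops when it has queried all of $S$.
A prediction other than $h(x)$ is a \textit{mistake}.

\subsubsection{Self-Directed Mistake-Bound}

Let $M_{sd}(L,H,S)$ be the largest number of mistakes that $L$ makes on a target in $H$, and put
\[
  M_{sd}(H,S)=\min_L M_{sd}(L,H,S),\qquad M_{sd}(H)=\sup_{S\text{ finite}}M_{sd}(H,S).
\]
By convention, these quantities are $-1$ when $H=\emptyset$.

A \textit{position} $\sigma$ is a labelling of a subset of $S$.
The unlabelled points of $S$ are \textit{free}, and they form the set $S_\sigma$.
We write $\sigma+(x,y)$ for the result of giving a free point $x$ the label $y$.
Let $H_\sigma$ be the set of concepts in $H$ that agree with $\sigma$, and call $\sigma$ \textit{realizable} if $H_\sigma\neq\emptyset$.
The optimal number of mistakes from $\sigma$ onward is
\[
  m(\sigma)=M_{sd}(H_\sigma,S_\sigma).
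\]
Thus $m(\sigma)\le|S_\sigma|$, and $m(\sigma)\ge0$ exactly when $\sigma$ is realizable.

\subsection{Relation to Previous Literature}

The proof of \citet{dh24} is carried out on self-directed trees.
For $\SD\le M_{sd}$, they find a point at which at most one label preserves $M_{sd}$, and then use induction with a case distinction on where that point lies in an optimal tree (their Lemma~5).
For the converse, they show that $\SD$ is monotone (Lemma~6), find a point at which at most one label preserves $\SD$ (Lemma~7), and analyze the SD-SOA by a second induction (Lemma~8).
Three more lemmas in their Appendix~A, with a third induction, connect the trees to the game.
We know of no other proof of the theorem.
The recent work of \citet{dpr26} uses $\SD$, but takes the minimax recursion for mistakes as its definition.

Our argument runs in the opposite direction.
Instead of building a learner from the value of the game, we build both players' strategies from optimal learners.
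Nothing has to be known in advance about the value of the game, not even that it exists.
What remains is two lemmas and one induction.

Both strategies have antecedents.
Contradicting a learner with one of two available labels is the adversary argument of \citet{lit88}.
For binary labels, \citet{bek95} describe $M_{sd}(H,S)$ by the rank of binary trees.
Rank is in turn the value of the Prover--Delayer game of \citet{pi00}, by results of \citet{kul99} and \citet{et03}; a direct proof is given by \citet[Lemmas~3.2 and~3.3]{dm22}.
From that line of work we borrow the idea of steering a player by the complexity of the residual problem, and of justifying its moves by combining optimal solutions of subproblems.
The Delayer in that game answers one query at a time, whereas in the labelling game every free point must be made safe before the opponent chooses.
Closest to the labelling game is the variant for resolution hardness of \citet[Theorem~4.10 of the full version]{bk14}, in which the Delayer may set many Boolean variables in one turn.
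Finally, our use of maximality is of the same kind as the textbook proof that a minimal graph of chromatic number $k$ has all degrees at least $k-1$.
Our observation is that this one extremal choice handles all free points at once, for any label space.
No result from these works is assumed below.

\section{Labelling Game}\label{sec:game}

The definitions in this section are those of \citet{dh24}, restated in terms of positions.
The labelling game on $(H,S)$ starts at the empty position and repeats the following steps, stopping as soon as no point is free.
\begin{enumerate}
  \item Player A labels any set of free points, possibly none.
  \item Player A designates two distinct labels for every point that is still free.
  \item Player B gives one free point one of its designated labels. This completes a \textit{round}.
\end{enumerate}
For binary labels, the second step involves no choice.
The \textit{payout} is the number of rounds if the final labelling is realizable, and $-1$ otherwise.
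Player A maximizes the payout and Player B minimizes it.
By the game \textit{from $\sigma$} we mean the same game started at the position $\sigma$, that is, the labelling game on $(H_\sigma,S_\sigma)$.

\subsection{Self-Directed Trees}

\begin{definition}[Self-Directed Tree]
A \textit{self-directed tree} on $S$ is a rooted tree whose nodes are marked by subsets of $S$.
The root $V_1$ carries a labelling of $S\setminus V_1$.
A node $V$ has $2|V|$ outgoing edges, namely two for each $x\in V$, tagged $(x,y)$ and $(x,y')$ with $y\ne y'$.
An edge tagged $(x,y)$ leads to a node $V'\subseteq V\setminus\{x\}$ and carries a labelling of $V\setminus(V'\cup\{x\})$.

Each root-to-leaf branch thus labels all of $S$.
The set $\mathcal T^k(H,S)$ consists of the trees in which every branch is realizable and the shortest branch has $k$ edges.
\end{definition}

Such a tree is a strategy of Player A written out in full.
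The root records A's opening move.
The edges leaving a node list the moves open to Player B, each together with A's reply.
The branches are the possible plays, with one edge per round.
Hence, for $k\ge0$, the members of $\mathcal T^k(H,S)$ are the strategies of Player A whose smallest payout is $k$.

\subsection{\textit{SDdim}}

The dimension $\SD(H,S)$ is the minimax value of the labelling game on $(H,S)$, and $\SD(H)$ is its supremum over finite $S$.
The alternative definition by trees is
\begin{equation}\label{eq:tree}
  \SD(H,S)=\max\{k\ge0:\mathcal T^k(H,S)\ne\emptyset\},
\end{equation}
with value $-1$ for $H=\emptyset$.
By the preceding paragraph, the right side of \eqref{eq:tree} is the largest payout that Player A can guarantee.

\section{Main Results}\label{sec:main}

Theorem~\ref{thm:main} is obtained from the next statement by taking the supremum over $S$.

\begin{theorem}\label{thm:local}
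For every concept class $H$ and every finite $S\subseteq\mathcal X$, $\SD(H,S)=M_{sd}(H,S)$ under either definition of $\SD$.
\end{theorem}

\begin{lemma}\label{lem:B}
For every learner $L$, Player B can keep the payout at most $M_{sd}(L,H,S)$.
\end{lemma}

\begin{proof}
Player B keeps a single run of $L$ going throughout the game.
On each turn, B answers the queries of $L$ with the labels already assigned in the game, until $L$ queries a free point $x$.
This must happen, because $L$ queries every point and has so far queried only labelled ones.
One of the two labels designated for $x$ differs from the prediction of $L$.
Player B plays that label and reports it to $L$.

If the final labelling agrees with some $h\in H$, then $L$ has been run on the target $h$ and has made a mistake in every round, so there were at most $M_{sd}(L,H,S)$ rounds.
Otherwise the payout is $-1$.
\end{proof}

\begin{lemma}\label{lem:A}
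If $m(\sigma)\ge k\ge0$, then Player A can guarantee a payout of at least $k$ from $\sigma$.
\end{lemma}

\begin{proof}
We use induction on $k$.
If $k=0$, Player A labels all free points according to some $h\in H_\sigma$.

Let $k\ge1$.
Player A moves to a \emph{maximal} position $\tau\supseteq\sigma$ with $m(\tau)\ge k$.
Such a position exists because $S$ is finite, and it has a free point because $m(\tau)\ge1$.
We claim that every free point $x$ has two labels $y$ with $m(\tau+(x,y))\ge k-1$.

If this fails at $x$, there is a label $\hat y$ such that $m(\tau+(x,y))\le k-2$ for all $y\ne\hat y$.
Starting from $\tau$, let a learner predict $\hat y$ at $x$ and then continue optimally.
If the prediction is wrong, it makes at most $1+(k-2)$ mistakes.
If the prediction is right, it makes at most $m(\tau+(x,\hat y))\le k-1$ mistakes, by the maximality of $\tau$.
This contradicts $m(\tau)\ge k$ and proves the claim.

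Player A designates two such labels at every free point.
Any move of Player B then completes a round and leaves a position with $m\ge k-1$.
By induction, A can force at least $k-1$ further rounds and a realizable final labelling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If $H=\emptyset$, both sides are $-1$.
Otherwise let $k=M_{sd}(H,S)$.
Lemma~\ref{lem:B}, applied to an optimal learner, lets Player B keep the payout at most $k$.
Lemma~\ref{lem:A}, applied to the empty position, lets Player A guarantee at least $k$.
So $k$ is both the value of the game and the largest payout that A can guarantee, which is \eqref{eq:tree}.
\end{proof}

\subsection{Self-Directed Standard Optimal Algorithm (SD-SOA)}

The proof of Theorem~\ref{thm:main} is complete.
Theorem~4 of \citet{dh24} also asserts that their algorithm SD-SOA is optimal, and we now deduce this.
When the labels revealed so far form the position $\sigma$, the SD-SOA queries a free point $x$ and predicts a label $y$ so as to minimize
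\[
  r_\sigma(x,y)=\max_{y'\ne y}\SD\bigl(H_{\sigma+(x,y')},\,S_\sigma\setminus\{x\}\bigr)=\max_{y'\ne y}m\bigl(\sigma+(x,y')\bigr).
\]
The second equality is Theorem~\ref{thm:local}.
All values lie in $\{-1,\dots,|S|\}$, so the extrema are attained even when $\mathcal Y$ is infinite.

\begin{corollary}
However ties are broken, the mistake-bound of the SD-SOA on $(H,S)$ is $M_{sd}(H,S)$.
\end{corollary}

\begin{proof}
We may assume $H\ne\emptyset$.
Along a run, $m$ starts at $M_{sd}(H,S)$ and stays nonnegative.
It never increases, since it is the value of the game and Player A could include the newly revealed label in its opening move.

At a position $\sigma$ of the run, the first query and prediction of an optimal learner for $(H_\sigma,S_\sigma)$ satisfy $r_\sigma\le m(\sigma)-1$.
Indeed, after a wrong prediction that learner makes at most $m(\sigma)-1$ more mistakes, and unrealizable answers contribute $-1$.
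The choice of the SD-SOA minimizes $r_\sigma$, so each of its mistakes lowers $m$ by at least one.
It therefore makes at most $M_{sd}(H,S)$ mistakes, and by definition no learner has a smaller mistake-bound.
\end{proof}

\section{Example}\label{sec:example}

The following class shows what maximality achieves.
Let $S=\{a,b,c\}$ and $H=\{000,001,010,011,100\}$, where each string lists the labels of $a$, $b$ and $c$.
Since $\{b,c\}$ is shattered, $M_{sd}(H,S)\ge2$.
A learner that first predicts $0$ at $a$ attains this bound, because a mistake there identifies the target.

At the start, both labels are realizable at every point.
Even so, Player A cannot afford to pass: Player B would play $(a,1)$ and hold the payout to $1$.
The strategy of Lemma~\ref{lem:A} instead moves to $\tau=\{(a,0)\}$, which is maximal subject to $m(\tau)\ge2$.
From $\tau$, each of the four moves of Player B leaves $m=1$, and the game lasts two rounds.

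\end{document}
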